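# Handles and the Number of Answer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel and 3-kernel normal forms of Costantini and Provetti present a logic program as a collection of cycles, tied together by conditions called handles. We ask how many answer sets $h$ handles allow. We consider finite normal programs with no facts and no subsumed rules, in which every atom heads a rule, and we take $h$ to be the number of arcs of the dependency graph minus the number of atoms.

If this graph is strongly connected and $h\ge2$, the maximum is exactly the Lucas number $L_h\approx1.618^h$, whereas the known bounds by feedback sets give $2^h$. It is attained by a 3-kernel program, and for $h\ge4$ the extremal structure is unique up to bridges and complementation of atoms. The same maximum holds for regular models, and for the asynchronous attractors of strongly connected Boolean networks with arbitrary update functions. For the same programs we find the exact maximum number of partial stable models, about $2.247^h$. We also prove a bound that needs no connectivity, and list the answer sets in time proportional to it, up to a polynomial factor.

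## 1 Introduction

Under the answer set semantics (Gelfond and Lifschitz 1988), a program owes its alternative solutions to cyclic definitions. Costantini and Provetti (2005) introduced two normal forms that expose this structure. In their picture a program consists of *cycles*, of *handles* through which one cycle constrains another, and of *bridges*, which only transmit a truth value and can be eliminated. One of their stated aims is to identify the syntactic features that govern the number of answer sets.

This picture suggests measuring a program by its handles alone. Stretching a cycle or a bridge by two atoms changes the numbers of atoms and rules, but leaves the number of answer sets as it was. We therefore ask:

*How many answer sets can a program with $h$ handles have, if all its atoms depend on one another?*

Mutual dependence is what gives the question its interest. Unrelated even cycles produce any power of two with no handles at all, and $h$ even cycles whose handles come from one further cycle produce $2^h+1$ answer sets.

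The extremal results of Cholewiński and Truszczyński (1999) and of Lonc and Truszczyński (2006) are stated in terms of rules, size or atoms, so they give no bound in terms of $h$. The closest general result is the bound $2^{|U|}$, where $U$ is a set of atoms meeting every even cycle. It is due to Aracena (2008) for fixed points of Boolean networks and to Richard (2009) for their attractors. Trinh et al. (2025) transfer it to logic programs. For strongly connected programs with $h$ handles it gives nothing better than $2^h$, because there may be $h$ disjoint even cycles.

Exact maxima are known for special classes of networks. Aracena, Richard and Salinas (2014) treat AND-OR-NOT networks in terms of their number of vertices. Gadouleau, Richard and Fanchon (2016) determine the maximum on a given graph with a loop at every vertex, and the count for our extremal example is an instance of their formula. To our knowledge, the maximum for a given number of handles has not been studied.

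Let $\varphi=(1+\sqrt5)/2$. For programs with no facts and no subsumed rules, in which every atom heads a rule, we prove:

1. the bound $2^\tau\varphi^{h+\sigma-\tau}$ on answer sets and regular models, where $\sigma$ counts the cycles without handles and $\tau$ the terminal components, together with a listing algorithm;
2. the exact maximum $L_h$ for strongly connected programs with $h\ge2$, the extremal structure for $h\ge4$, and the corresponding exact maximum for partial stable models;
3. the bound $2^{\lceil h/2\rceil}$ for strongly connected programs in which every cycle has at least two handles.

The proof chooses a set of atoms that meets every cycle and splits into few chains, along each of which the admissible values grow only like Fibonacci numbers.

## 2 The handle number

Programs are finite, propositional and normal. Positive conditions are allowed. Let $\Gamma(S)$ be the least model of the Gelfond-Lifschitz reduct of the program with respect to $S$. The operator $\Gamma$ reverses inclusion.

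A *partial stable model* (Przymusinski 1990) is a pair $I\subseteq J$ of sets of atoms with $I=\Gamma(J)$ and $J=\Gamma(I)$. It gives the value $1$ to the atoms of $I$, the value $\frac12$ to those of $J\setminus I$, and $0$ to the others. One such model *extends* another if it agrees with all the values $0$ and $1$ of the latter. The maximal ones are the *regular models* (You and Yuan 1995). Answer sets are the partial stable models with $I=J$, so they are regular.

**Definition 1.** A nonempty program is *irredundant* if the following conditions hold.

1. It has no facts, and every atom is the head of some rule.
2. Of two distinct rules with the same head, neither body contains the other.

Kernel and 3-kernel programs satisfy the first condition, since their well-founded model leaves every atom undefined. The second is obtained by deleting subsumed rules, which does not change $\Gamma$.

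**Definition 2.** The *dependency graph* of a program has the atoms as vertices. It has one arc $b\to a$ for each distinct literal, $b$ or $\mathit{not}\ b$, that occurs in the bodies of the rules for $a$.

Graphs are directed and may have loops and parallel arcs. A cycle is a simple directed cycle, whatever the signs of its literals.

**Definition 3.** Consider a graph in which every vertex $v$ has in-degree $d(v)\ge1$. We say that $v$ *carries* $d(v)-1$ handles. The handles of a cycle are those carried by its vertices. We write

- $h$ for the total number of handles, that is, arcs minus vertices;
- $\sigma$ for the number of cycles without handles;
- $\tau$ for the number of *terminal* components, that is, strongly connected components that no arc leaves.

Thus each atom has one condition free of charge, to continue its cycle or bridge, and every further condition is a handle. If an irredundant 3-kernel program consists of disjoint cycles and their auxiliary rules, then $h$ is the number of AND and OR handles of those cycles.

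We shall use the symmetric matrices

$$M_2=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad M_3=\begin{pmatrix}1&1&1\\1&1&0\\1&0&0\end{pmatrix}.$$

They describe the relation $x+y\le1$ on $\{0,1\}$ and on $\{0,\frac12,1\}$. The eigenvalues of $M_2$ are $\varphi$ and $-1/\varphi$. Those of $M_3$ are the roots of $z^3-2z^2-z+1$, namely $\rho=2.2469\ldots$, $0.5549\ldots$ and $-0.8019\ldots$. Put

$$L_h=\operatorname{tr}M_2^h,\qquad P_h=\operatorname{tr}M_3^h.$$

From $h=2$ on, these are the Lucas numbers $3,4,7,11,18,\ldots$ and the numbers $6,11,26,57,129,\ldots$.

**Example 1.** For $h\ge2$, the *ring* $R_h$ has the following rules, with indices modulo $h$:

$$a_i\leftarrow \mathit{not}\ b_i,\ \mathit{not}\ a_{i-1}.\qquad\qquad b_i\leftarrow \mathit{not}\ a_i.$$

It consists of $h$ even cycles, each with one AND handle taken from the preceding cycle. It is irredundant and strongly connected, and it is in both kernel and 3-kernel form.

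As there are no positive conditions, its partial stable models are the solutions of $b_i=1-a_i$ and $a_i=\min(1-b_i,\,1-a_{i-1})$. These equations reduce to $a_{i-1}+a_i\le1$. Hence $R_h$ has $L_h$ answer sets and $P_h$ partial stable models.

Adding the rules $a_i\leftarrow\mathit{not}\ b_i$ would keep the graph and raise the number of answer sets to $2^h$. This is why subsumed rules are excluded.

## 3 The proof of the general bound

**Theorem 1.** *An irredundant program has at most $2^\tau\varphi^{h+\sigma-\tau}$ regular models, and hence at most as many answer sets. It has at most $3^\tau\rho^{h+\sigma-\tau}$ partial stable models.*

It is convenient to prove this in a setting where any Boolean function may define an atom.

**Definition 4.** A *network* $N$ is a graph with all in-degrees at least one, together with a Boolean function $f_v$ for each vertex $v$. The function $f_v$ has one argument for each arc entering $v$, and depends on each of its arguments.

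A *state* $x$ gives a Boolean value to every vertex. *Updating* $v$ replaces $x_v$ by the value of $f_v$ on the tails of the arcs entering $v$. A *trap* is a nonempty set of states closed under all updates. We write $\operatorname{att}(N)$ for the largest number of pairwise disjoint traps.

The minimal traps are usually called asynchronous attractors, and $\operatorname{att}(N)$ is their number. A *fixed point* is a state that no update changes, so it forms a trap by itself.

We call $N$ a *Kleene network* if each $f_v$ is given by a formula in $\min$, $\max$ and $z\mapsto1-z$. We require this formula to be a literal when $d(v)=1$, and the minimum or maximum of two literals when $d(v)=2$. We then write $\operatorname{fix}_3(N)$ for the number of solutions of the equations $x_v=f_v$ in $\{0,\frac12,1\}$.

An irredundant program $\Pi$ defines a Kleene network $N_\Pi$ on its dependency graph: $f_a$ is the maximum, over the rules for $a$, of the minimum of their conditions. Distinct literals are distinct arguments. To see that $f_a$ depends on a given literal, make true exactly the literals of a body containing it. By irredundancy, falsifying that literal then falsifies every body.

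The following connection is essentially known (see Trinh et al. 2025).

**Lemma 1.** *An irredundant program $\Pi$ has at most $\operatorname{att}(N_\Pi)$ regular models and at most $\operatorname{fix}_3(N_\Pi)$ partial stable models. Its answer sets are fixed points of $N_\Pi$.*

*Proof.* Let $(I,J)$ be a partial stable model. Least models are supported. So an atom is in $I$ exactly when one of its bodies has value $1$, and it is in $J$ exactly when one of them has a nonzero value. The model therefore solves the equations of $N_\Pi$. It also follows that $\{S: I\subseteq S\subseteq J\}$ is a trap.

Suppose that the traps of two regular models $(I,J)$ and $(I',J')$ meet. Then $I_0=I\cup I'$ is contained in $J_0=J\cap J'$. Put $I_{n+1}=\Gamma(J_n)$ and $J_{n+1}=\Gamma(I_n)$. Since $\Gamma$ reverses inclusion, $I_0\subseteq I_1$ and $J_1\subseteq J_0$. By induction the sets $I_n$ increase, the sets $J_n$ decrease, and $I_n\subseteq J_n$. The limit is a partial stable model extending both given models. By maximality they are equal. ∎

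### 3.1 Bridge contraction

In $R_h$, the atom $b_i$ only transmits the negation of $a_i$. Substituting it away leaves the network

$$f_i=\min(x_i,\,1-x_{i-1}),\qquad i=1,\ldots,h. \tag{1}$$

The general operation extends the bridge elimination of Costantini and Provetti to atoms inside cycles. It is a special case of the reduction of Naldi et al. (2011).

**Definition 5.** Suppose that the only arc entering $v$ comes from a vertex $u\ne v$, so that $f_v$ is the identity or negation. To *contract* $v$, delete it, replace every arc $v\to w$ by an arc $u\to w$, and compose the corresponding argument of $f_w$ with $f_v$. A *core* is a network in which no vertex can be contracted.

The result of a contraction is again a network, and a Kleene network if the original was. By the core of a program $\Pi$ we mean a core obtained from $N_\Pi$ by repeated contraction.

**Lemma 2.** *Contraction gives a bijection between cycles that preserves their numbers of handles. It preserves $h$, $\sigma$, strong connectivity, the number of fixed points and, for Kleene networks, $\operatorname{fix}_3$. It does not increase $\tau$ and does not decrease $\operatorname{att}$.*

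*Proof.* The remaining vertices keep their in-degrees. Every walk entering $v$ comes from $u$. Suppressing $v$ therefore gives the bijection between cycles, and reachability among the remaining vertices is unchanged.

The number $\tau$ is the least size of a set that can be reached from every vertex. If such a set contains $v$, then $u$ can replace $v$ after the contraction. So $\tau$ does not increase.

Identify the new states with the old states that satisfy $x_v=f_v(x_u)$. This identifies the solutions of the two systems of equations, with two values or with three. Updating $w$ in the new network amounts to updating $w$ and then $v$ in the old one. Every old trap contains a new state, obtained by updating $v$, and its new states form a trap of the new network. Disjoint traps remain disjoint. ∎

In a core, a vertex of in-degree one has a loop. There are exactly $\sigma$ such vertices.

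### 3.2 Links and chains

Each even cycle of length two in $R_h$, formed by $a_i$ and $b_i$, has become a loop in (1). Its handle has become the second arc entering that vertex.

**Definition 6.** A *link* is a vertex of in-degree two with exactly one loop. The tail of its other entering arc is its *parent*. A *chain* is a sequence of distinct vertices $v_1,\ldots,v_t$, with $t\ge1$, in which each $v_{i+1}$ is a link with parent $v_i$.

The first vertex of a chain is arbitrary.

Let $v$ be a link with parent $p$. The function $f_v(x_v,x_p)$ depends on $x_p$, so we can fix a pair $(\alpha_v,\beta_v)$ with $f_v(\alpha_v,\beta_v)\ne\alpha_v$. Call a state *admissible* if $(x_v,x_p)\neq(\alpha_v,\beta_v)$ for every link $v$. Fixed points are admissible. The constraint at $v$ has the form

$$s(x_p)+s'(x_v)\le1, \tag{2}$$

where each of $s,s'$ is the identity or $z\mapsto1-z$.

The three-valued solutions of a Kleene network also satisfy a constraint of the form (2) at each link. Indeed, let $\ell(x_p)$ be the literal of the parent in $f_v$. The equation at $v$ implies $x_v\le\ell(x_p)$ if $f_v$ is a minimum, and $x_v\ge\ell(x_p)$ if it is a maximum.

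**Lemma 3.** *Let $W$ be a set of vertices that meets every cycle of a network $N$ and is partitioned into $\lambda$ chains. Then*

$$\operatorname{att}(N)\le2^\lambda\varphi^{|W|-\lambda}.$$

*If $N$ is a Kleene network, then also $\operatorname{fix}_3(N)\le3^\lambda\rho^{|W|-\lambda}$.*

*Proof.* Updating a link whose constraint is violated decreases the number of links $v$ with $x_v=\alpha_v$. So every trap contains an admissible state.

The vertices outside $W$ span no cycle. Updating them in topological order leads to a state that depends only on the values on $W$. Hence states from disjoint traps differ on $W$. In the same way, a three-valued solution is determined by its values on $W$.

It remains to count the assignments to $W$ that satisfy (2) between consecutive vertices of each chain. Let $(k,r)$ be $(2,\varphi)$ or $(3,\rho)$. For a chain of $t$ vertices the count is $\mathbf 1^{\mathsf T}A_1\cdots A_{t-1}\mathbf 1$, where each $A_i$ is $M_k$ with its rows and columns permuted. Each $A_i$ has spectral norm $r$, and $\|\mathbf 1\|^2=k$. So the count is at most $kr^{t-1}$. Multiplying over the chains gives the result. ∎

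With chains of one vertex this is the classical feedback bound. The improvement comes from making $W$ and $\lambda$ small together.

### 3.3 Choosing the chains

The next lemma says that, apart from the terminal components, every two chains are paid for by one vertex saved in $W$.

**Lemma 4.** *In a core one can find, in polynomial time, a set $W$ meeting every cycle, a partition of $W$ into $\lambda$ chains, and an integer $\delta\ge0$ such that*

$$|W|=h+\sigma-\delta,\qquad \lambda\le2\delta+\tau.$$

*Suppose further that the core is strongly connected, that $h\ge2$, and that some vertex is not a link. Then one can ensure that $\lambda\le2\delta$ and that the vertices other than links carry at most $3\delta$ handles.*

*Proof.* The proof is by construction.

**(i) The set $W$.** Choose a *root* in each terminal component. Order the vertices by non-increasing distance to the set of roots, as in Lovász's (1975) proof of Brooks' theorem. Each vertex other than a root has an arc to a later vertex. Choose one and call it the *forward arc* of that vertex.

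Start with $X=W=\emptyset$ and scan the vertices in order. Put $v$ in $X$ if $X\cup\{v\}$ spans no cycle, and in $W$ otherwise. Then $W$ meets every cycle. It contains every vertex with a loop, so the vertices of $X$ have in-degree at least two.

A vertex $w\in W$ without a loop lies on a cycle whose other vertices are earlier members of $X$. Hence some arc enters $w$ from $X$, and some arc goes from $w$ to an earlier member of $X$. Choose one arc of the latter kind and call it the *return arc* of $w$. A return arc is never a forward arc.

Put

$$\delta(v)=\begin{cases}d(v)-1&\text{if }v\in X,\\ \max(d(v)-2,\,0)&\text{if }v\in W,\end{cases}\qquad\qquad\delta=\sum_v\delta(v).$$

Summing $d(v)-1$ over all vertices gives $h=\delta+|W|-\sigma$.

**(ii) The chains.** Consider the forward arcs whose tail is in $W$ and whose head is a link. Their heads are in $W$ too. No two of them share a tail or a head, and they form no cycle. They therefore partition $W$ into chains, some possibly of one vertex.

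Call a forward arc *marked* if its tail is in $W$ and its head is not a link. Let $\mu$ be the number of marked arcs. Every chain ends at a root or at the tail of a marked arc, so $\lambda\le\mu+\tau$.

**(iii) Counting the marked arcs.** Let $m(v)$ be the number of marked arcs and return arcs that enter $v$. Let $e(v)=1$ if $v$ has a return arc, and $e(v)=0$ otherwise. Then

$$\mu=\sum_v\bigl(m(v)-e(v)\bigr).$$

We check that each term is at most $2\delta(v)$. Recall that return arcs enter only $X$, and that marked arcs are not loops.

- If $v\in X$, then $m(v)\le d(v)\le2(d(v)-1)$.
- If $v$ has a loop and $d(v)\le2$, then either $v$ is a link or only loops enter it. So $m(v)=0$.
- If $v$ has a loop and $d(v)\ge3$, then $m(v)\le d(v)-1\le2(d(v)-2)$.
- If $v\in W$ has no loop, then $e(v)=1$. One entering arc comes from $X$ and is unmarked. So $m(v)-e(v)\le d(v)-2=\delta(v)$.

Thus $\mu\le2\delta$, which proves the first assertion.

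**(iv) The strongly connected case.** Assume the further hypotheses. If there is only one vertex, then $\lambda=1$ and $\delta=h-1\ge1$, and both claims hold. So suppose that there are at least two vertices.

If there is no loop, every vertex of $W$ has a return arc. Hence

$$\lambda\le|W|\le\sum_{v\in X}d(v)\le2\delta.$$

If there is a loop, choose its vertex as the root. Give the root a forward arc as well, namely any arc from it to another vertex. The root has no return arc, so forward arcs and return arcs remain distinct, and (iii) still applies.

The arcs used in (ii) still form no cycle. Such a cycle would consist of links and would be entered by no arc from outside. By strong connectivity it would contain every vertex, contrary to the hypothesis. Every chain now ends at the tail of a marked arc, so $\lambda=\mu\le2\delta$.

Finally, we count the handles outside the links. A vertex of $X$ carries $\delta(v)$ handles. A vertex of $W$ with $d(v)\ge3$ carries at most $2\delta(v)$. Every vertex is entered from some other vertex, so the remaining vertices that are not links have in-degree two, have no loop, and lie in $W$. Each of them carries one handle and has a return arc. Their number is thus at most $\sum_{v\in X}d(v)\le2\sum_{v\in X}\delta(v)$. The total is at most $3\delta$. ∎

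*Proof of Theorem 1.* By Lemmas 1 and 2 it suffices to bound $\operatorname{att}$ and $\operatorname{fix}_3$ for the core, since the stated bounds increase with $\tau$. Let $(k,r)$ be $(2,\varphi)$ or $(3,\rho)$. Lemmas 3 and 4 give the bound

$$r^{h+\sigma-\delta}\left(\frac kr\right)^{\lambda}\le k^\tau r^{h+\sigma-\tau}\left(\frac{k^2}{r^3}\right)^{\delta}.$$

The last factor is at most one, because $4<\varphi^3$ and $9<\rho^3$. ∎

**Corollary 1.** *After polynomial preprocessing, the answer sets of an irredundant program of size $|\Pi|$ can be listed in time $O(2^\tau\varphi^{h+\sigma-\tau}|\Pi|)$ and polynomial space.*

*Proof.* Enumerate by backtracking the Boolean assignments to $W$ counted in Lemma 3. There are no dead ends, since a link $v$ can always take the value $1-\alpha_v$. By Lemma 2, $W$ meets every cycle of the original dependency graph. Evaluate the other atoms in topological order, and test the resulting set for stability in linear time. Every answer set is found, since it is a fixed point. ∎

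**Example 2.** Take a rooted forest. For each node $u$ with parent $p$ write the rules

$$a_u\leftarrow\mathit{not}\ b_u,\ \mathit{not}\ a_p.\qquad\qquad b_u\leftarrow\mathit{not}\ a_u.$$

At a root, omit the condition $\mathit{not}\ a_p$. This is a 3-kernel program whose answer sets correspond to the independent sets of the forest. Here $\sigma$ counts the roots, $h$ the other nodes, and $\tau$ the nodes without children.

Let $1\le\sigma\le\tau$ and $t=h+\sigma-\tau\ge1$. Take $\sigma-1$ isolated roots. To one more root attach $\tau-\sigma$ leaves and a path of $t$ nodes. By the Fibonacci recurrence, that path has at least $\varphi^t$ independent sets. Leaving out the last root, we obtain at least $2^{\tau-1}\varphi^t$ answer sets. So in this range the first bound of Theorem 1 is sharp within a factor of two.

## 4 The strongly connected case

For strongly connected programs the factor lost in Theorem 1 can be removed. We first treat the cores to which the second part of Lemma 4 does not apply.

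### 4.1 Rings

Suppose that a core is strongly connected and that all its vertices are links. Then it is a cycle of length $h$ with a loop at each vertex. The constraints (2) read

$$s_i(x_{i-1})+s'_i(x_i)\le1,\qquad i=1,\ldots,h, \tag{3}$$

with indices modulo $h$. Call the vertex $i$ *aligned* if $s'_i=s_{i+1}$.

**Lemma 5.** *For $h\ge2$, the system (3) has at most $L_h$ Boolean solutions and at most $P_h$ three-valued solutions. If $h\ge4$ and it has $L_h$ Boolean solutions, then every vertex is aligned.*

*Proof.* Fix all variables except $x_i$. The two constraints on $x_i$ allow two sets of values, whose sizes do not depend on the choice of $s'_i$. If $i$ is aligned, these sets are nested, so their intersection is as large as possible. Hence replacing $s'_i$ by $s_{i+1}$ does not decrease the number of solutions.

Align all vertices in this way and put $y_i=s_{i+1}(x_i)$. The system becomes $y_{i-1}+y_i\le1$, which has $L_h$ Boolean and $P_h$ three-valued solutions.

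Now let $h\ge4$ and suppose that $i$ is not aligned. Align the other vertices first. The constraints on $y_i$ are then $y_{i-1}\le y_i$ and $y_i+y_{i+1}\le1$. Set $y_{i-1}=y_{i+1}=1$, and set the other variables, except $y_i$, to $0$. Since $h\ge4$, this satisfies all constraints not involving $y_i$. It has no extension to $y_i$, but it has one once $i$ is aligned. So the last alignment strictly increases the count. ∎

### 4.2 The exact maximum

**Theorem 2.** *Let $\Pi$ be an irredundant program with a strongly connected dependency graph and $h\ge2$ handles.*

1. *$\Pi$ has at most $L_h$ answer sets, at most $L_h$ regular models, and at most $P_h$ partial stable models. The ring $R_h$ attains all three bounds.*
2. *Let $h-q$ be the number of cycles with exactly one handle. If $q>0$, then $\Pi$ has at most $\varphi^h(4/\varphi^3)^{\lceil q/3\rceil}$ regular models.*
3. *If $h\ge4$ and $\Pi$ has $L_h$ answer sets, then its core is the network (1), up to renaming the vertices and exchanging $0$ and $1$ at some of them.*

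*Proof.* Pass to the core by Lemmas 1 and 2. A cycle without handles would be the whole graph, and so would a vertex of in-degree two with two loops. Both are excluded by $h\ge2$. Hence $\sigma=0$, every vertex carries a handle, and the cycles with exactly one handle are the loops of the links. So $q$ is the number of handles carried by the other vertices.

Suppose that $q=0$. Then every vertex is a link. Every trap contains an admissible state, so Lemma 5 gives the upper bounds of part 1.

Suppose that $q>0$. Lemma 4 gives $|W|=h-\delta$, $\lambda\le2\delta$ and $\delta\ge\lceil q/3\rceil\ge1$. By Lemma 3,

$$\operatorname{att}\le\varphi^h(4/\varphi^3)^\delta\le4\varphi^{h-3},\qquad \operatorname{fix}_3\le\rho^h(9/\rho^3)^\delta\le9\rho^{h-3}.$$

This proves part 2. Since $4=\varphi^3-\varphi^{-3}$, we have

$$L_h-4\varphi^{h-3}=\varphi^{h-6}+(-1)^h\varphi^{-h}. \tag{4}$$

The right side is zero for $h=3$ and positive for every other $h\ge2$. Similarly $P_h>\rho^h-1>9\rho^{h-3}$, because $1-9/\rho^3>\frac15$ and $\rho^h>5$. Together with Example 1, this proves part 1.

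For part 3, equation (4) forces $q=0$. The core has at least $L_h$ fixed points, and all of them are admissible. By Lemma 5, every vertex is aligned and every admissible state is a fixed point.

In the coordinates $y_i$ of that lemma, each of the pairs $(y_i,y_{i-1})=(0,0),(1,0),(0,1)$ occurs in an admissible state. So updating $i$ leaves these pairs unchanged. On the excluded pair $(1,1)$ the update changes $y_i$, by the choice of that pair. The function at $i$ is therefore $\min(y_i,1-y_{i-1})$. ∎

Part 2 also describes the programs that come close to the maximum. If $\Pi$ has at least $\varepsilon\varphi^h$ answer sets, where $0<\varepsilon<1$, then all but $O(\log(1/\varepsilon))$ of its handles are the only handle of some cycle.

The bounds on $\operatorname{att}$ used nothing about the functions $f_v$ beyond Definition 4. Recall that the interaction graph of a map $f:\{0,1\}^n\to\{0,1\}^n$ has an arc $u\to v$ exactly when $f_v$ depends on $x_u$.

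**Corollary 2.** *If the interaction graph of a Boolean network is strongly connected and has $n$ vertices and $n+h$ arcs, with $h\ge2$, then the network has at most $L_h$ asynchronous attractors. For every $h\ge2$, the fixed points of (1) attain this bound.*

### 4.3 Cycles with at least two handles

The golden ratio comes from the cycles that have a single handle. Without them the base falls to $\sqrt2$.

**Theorem 3.** *Let $\Pi$ be irredundant and strongly connected, and suppose that every cycle has at least two handles. Then $\Pi$ has at most $2^{\lceil h/2\rceil}$ regular models. For every even $h\ge4$, some kernel program of this kind has $2^{h/2}$ answer sets.*

*Proof.* In the core, let $B$ be the set of vertices of in-degree two and $C$ the set of those of larger in-degree. By hypothesis there are no other vertices, and no vertex of $B$ has a loop. Also $h\ge|B|+2|C|$.

We find a set $X\subseteq B$ of size at least $\lfloor|B|/2\rfloor$ that spans no cycle, by the usual greedy colouring. We may assume $B\ne\emptyset$. Choose $z\in B$ and order all vertices by non-increasing distance from $z$. Each vertex of $B\setminus\{z\}$ is entered from a later vertex, and so from at most one earlier vertex.

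Colour $B\setminus\{z\}$ in order with two colours, avoiding the colour of that earlier vertex if it has one. Within a colour class all arcs point backwards, so the larger class will serve as $X$.

The complement of $X$ meets every cycle and has at most $\lceil|B|/2\rceil+|C|\le\lceil h/2\rceil$ vertices. Lemma 3, with chains of one vertex, gives the bound.

For sharpness, take the following rules, with indices modulo $h/2$:

$$a_i\leftarrow\mathit{not}\ b_i,\ \mathit{not}\ a_{i-1}.\qquad a_i\leftarrow\mathit{not}\ b_i,\ \mathit{not}\ b_{i-1}.\qquad b_i\leftarrow\mathit{not}\ a_i.$$

Every cycle passes through some $a_i$, which carries two handles. Every choice of one atom from each pair $\{a_i,b_i\}$ is an answer set. ∎

## 5 Discussion

Costantini and Provetti use handles to explain how cycles become consistent. The results above show that counting handles also gives sharp information about the number of solutions. With at most one cycle free of handles, three growth rates appear for irredundant programs:

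- base $2$, which requires about as many terminal components as handles;
- base $\varphi$, when all atoms depend on one another;
- base $\sqrt2$, when in addition every cycle has at least two handles.

The extremal program of Theorem 2 is already in both normal forms. Longer bodies and positive conditions do not raise the maximum, and by Corollary 2 neither do arbitrary Boolean definitions.

We leave two questions open. Example 2 shows that the bound on answer sets in Theorem 1 is nearly sharp when $1\le\sigma\le\tau<h+\sigma$, but we have not determined the optimal bound when $\sigma$ is much larger than $\tau$. We also do not know the growth rate for strongly connected programs in which every cycle has at least $g$ handles, for $g\ge3$.
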